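# A short proof of the viscosity approximation theorem for monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heydari, Khadem and Ranjbar proved strong convergence of the viscosity approximation method for a monotone operator on a Hadamard space that has a zero and satisfies the range condition. We give a short proof of their theorem. It rests on a one-step estimate for the Halpern-type iteration whose error term does not depend on the iterates. No subsequences, $\Delta$-convergence, asymptotic regularity or preliminary bound on the iterates are needed. The proof covers every contraction coefficient less than $1$, and all weights $\alpha_n\in(0,1)$ and step sizes $\lambda_n>0$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to0$.

Keywords: Hadamard space, monotone operator, resolvent, viscosity approximation method, Halpern iteration

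2020 MSC: Primary 47H05, Secondary 47H09, 47J25

## 1 Introduction

Given a monotone operator $A$ with resolvents $J_t$, $t>0$, consider the problem

$$\text{find } x \text{ such that } 0\in Ax. \tag{1.1}$$

In Hilbert spaces, the proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$ of Martinet [14] and Rockafellar [16] in general approximates a solution only weakly. Kamimura and Takahashi [9] and Xu [22] obtained strong convergence by adding a fixed anchor $u$, as in Halpern's iteration [7]. In geodesic notation their method is

$$h_{n+1}=\alpha_nu\oplus(1-\alpha_n)J_{\lambda_n}h_n. \tag{1.2}$$

Takahashi [21] studied the viscosity version in Banach spaces, where a contraction $f$ supplies the anchor:

$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J_{\lambda_n}x_n. \tag{1.3}$$

In Hadamard spaces, (1.2) was treated by Ranjbar and Khatibzadeh [15], and (1.3) by Heydari, Khadem and Ranjbar [8]. Theorem 3.1 of [8] states that (1.3) converges strongly to the point $p=P_{A^{-1}(0)}f(p)$. It assumes that $A$ has a zero and satisfies the range condition, that $f$ has coefficient $\kappa<\frac12$, and that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\lambda_n>0$.

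The proof in [8] bounds the iterates and passes to subsequences through a lemma of Saejung and Yotkaew [17]. It shows that these subsequences consist of approximate fixed points of a single resolvent, and then quotes a limsup inequality for approximate fixed points. The same subsequence lemma is among the tools of the recent work of Chaipunya and Kohsaka [5].

The closest earlier proof is that of Sipoş [19, Theorem 3.4] for (1.2), adapted from Aoyama and Toyoda [2]. It derives the limsup inequality by comparison with an approximating curve, taking one limit in $n$ and a second along the curve. It also uses Maingé's subsequence lemma [13] and distinguishes two cases. Combined with Suzuki's reduction of viscosity iterations to Halpern iterations [20] (see [11] for hyperbolic spaces), it already gives the theorem of [8] for every $\kappa<1$. Firmino and Leuştean [6] compare (1.3) directly with an implicit sequence, but their comparison uses the additional hypotheses $\lambda_n\to\lambda>0$ and $|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$.

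Our idea is to compare the $n$th step of (1.2) with the single point $J_{t_n}u$, where $t_n=\lambda_n/\sqrt{\alpha_n}$. For every zero $p$ of $A$, this gives

$$d^2(h_{n+1},p)\le(1-\alpha_n)d^2(h_n,p)+\alpha_n\big[d^2(u,p)-(1-\alpha_n)d^2(u,J_{t_n}u)\big]. \tag{1.4}$$

The bracket contains no iterate, and under the above hypotheses it tends to $0$ for $p=\lim_{t\to\infty}J_tu$. This one estimate replaces the boundedness argument, the subsequence lemma, the passage to approximate fixed points and the limsup inequality. We have not found (1.4) in the literature. The other ingredients, including Suzuki's reduction, are known. We prove them too, so that the main theorem depends only on the definitions and the Banach contraction principle.

Section 2 contains the definitions and the standard facts. Section 3 proves (1.4) and the convergence theorem. Section 4 records consequences for convex minimization and fixed point problems.

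## 2 Preliminaries

A *Hadamard space* is a complete geodesic metric space $(X,d)$ satisfying the CN-inequality

$$d^2(\alpha x\oplus(1-\alpha)y,z)\le\alpha d^2(x,z)+(1-\alpha)d^2(y,z)-\alpha(1-\alpha)d^2(x,y) \tag{2.1}$$

for all $x,y,z\in X$ and $\alpha\in[0,1]$. Here $\alpha x\oplus(1-\alpha)y$ is the point of the geodesic from $x$ to $y$ at distance $(1-\alpha)d(x,y)$ from $x$. Throughout, $X$ is a Hadamard space. Following Berg and Nikolaev [3], put

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big[d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big].$$

We first recall the Cauchy–Schwarz inequality and the convexity of the metric.

**Lemma 2.1.** For $a,b,c,e\in X$ and $\alpha\in(0,1)$,

(i) $|\langle\overrightarrow{ac},\overrightarrow{be}\rangle|\le d(a,c)\,d(b,e)$;

(ii) $d(\alpha a\oplus(1-\alpha)b,\ \alpha c\oplus(1-\alpha)e)\le\alpha d(a,c)+(1-\alpha)d(b,e)$.

**Proof.** By (2.1), applied in each argument, the square of the left side of (ii) is at most

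$$\alpha^2d^2(a,c)+(1-\alpha)^2d^2(b,e)+2\alpha(1-\alpha)\langle\overrightarrow{ac},\overrightarrow{be}\rangle.$$

This expression is therefore nonnegative for every $\alpha\in(0,1)$, which forces $-\langle\overrightarrow{ac},\overrightarrow{be}\rangle\le d(a,c)d(b,e)$. Interchanging $a$ and $c$ completes (i). Inserting (i) in the expression gives (ii). □

The dual space $X^*$ of Ahmadi Kakavandi and Amini [1] consists of classes $[t\overrightarrow{ab}]$, with $t\in\mathbb R$ and $a,b\in X$. They act by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and two triples $(t,a,b)$ are identified when they act in the same way. The class with zero action is denoted by $0$.

**Definition 2.2.** [10] An operator $A:X\to2^{X^*}$ is *monotone* if

$$\langle z^*,\overrightarrow{zy}\rangle\le\langle y^*,\overrightarrow{zy}\rangle\qquad\text{whenever } y^*\in Ay,\ z^*\in Az.$$

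Its *resolvent* of order $t>0$ is $J_tx=\{z\in X:[\frac1t\overrightarrow{zx}]\in Az\}$. The *range condition* means that $J_tx\neq\emptyset$ for all $x\in X$ and $t>0$.

For the rest of this section, $A$ is monotone, satisfies the range condition, and $Z:=A^{-1}(0)\ne\emptyset$. If $y\in J_sx$ and $z\in J_tu$, monotonicity says that $\frac1t\langle\overrightarrow{zu},\overrightarrow{zy}\rangle\le\frac1s\langle\overrightarrow{yx},\overrightarrow{zy}\rangle$, that is,

$$d^2(u,z)+d^2(y,z)-d^2(u,y)\le\frac ts\big[d^2(x,z)-d^2(x,y)-d^2(y,z)\big]. \tag{2.2}$$

For $s=t$ this reads $d^2(y,z)\le\langle\overrightarrow{xu},\overrightarrow{yz}\rangle$. By Lemma 2.1(i), each $J_t$ is thus single-valued and nonexpansive. By definition its fixed point set is $Z$. Taking $x=y=q\in Z$ in (2.2) gives

$$d^2(u,J_tu)+d^2(J_tu,q)\le d^2(u,q)\qquad(u\in X,\ q\in Z,\ t>0). \tag{2.3}$$

For the next lemma see Bruck [4] in Hilbert spaces, and compare Sipoş [18] in CAT(0) spaces. The monotonicity argument in its proof goes back to Minty and to Halpern [7].

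**Lemma 2.3.** For every $u\in X$, the limit $Pu=\lim_{t\to\infty}J_tu$ exists, belongs to $Z$, and satisfies

$$d^2(u,Pu)+d^2(Pu,q)\le d^2(u,q)\qquad(q\in Z). \tag{2.4}$$

In particular, $Pu$ is the unique point of $Z$ nearest to $u$. The metric projection $P=P_Z$ is nonexpansive.

**Proof.** Let $t<s$, and use (2.2) with $x=u$, $y=J_su$ and $z=J_tu$. If $L$ denotes its left side, the bracket on the right equals $L-2d^2(y,z)$. Hence $L\le\frac tsL$, and so $L\le0$. This means that

$$d^2(J_su,J_tu)\le d^2(u,J_su)-d^2(u,J_tu).$$

Thus $t\mapsto d^2(u,J_tu)$ is nondecreasing. It is bounded by (2.3), so it converges, and the same inequality shows that $J_tu$ is Cauchy as $t\to\infty$. Let $v$ be its limit.

Now use (2.2) with $s=1$, $x=v$, $y=J_1v$ and $z=J_tu$. Dividing by $t$ and letting $t\to\infty$ gives $0\le-2d^2(v,J_1v)$, so $v\in Z$. Finally, (2.4) is the limit of (2.3), and $P$ is a pointwise limit of nonexpansive mappings. □

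The last lemma is the elementary case of a lemma of Xu [22].

**Lemma 2.4.** Let $a_n\ge0$, $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $e_n\to0$. If $a_{n+1}\le(1-\beta_n)a_n+\beta_ne_n$ for all $n$, then $a_n\to0$.

**Proof.** Given $\varepsilon>0$, choose $N$ with $e_n\le\varepsilon$ for $n\ge N$. By induction, $a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\beta_k)$ for $n\geq N$, and the product tends to $0$. □

## 3 Convergence of the viscosity approximation method

Starting from any $x_1\in X$, the method generates

$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J_{\lambda_n}x_n. \tag{3.1}$$

The following theorem contains [8, Theorem 3.1], because $C1$ and the hypothesis $\lambda_n>\lambda>0$ made there imply $C3'$.

**Theorem 3.1.** Let $X$ be a Hadamard space, and let $A:X\to2^{X^*}$ be a monotone operator with the range condition and with $Z=A^{-1}(0)\neq\emptyset$. Let $f:X\to X$ be a contraction with coefficient $\kappa\in[0,1)$. Assume that $(\alpha_n)\subset(0,1)$ and $(\lambda_n)\subset(0,\infty)$ satisfy

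$C1$: $\alpha_n\to0$,

$C2$: $\sum_{n=1}^\infty\alpha_n=\infty$,

$C3'$: $\alpha_n/\lambda_n^2\to0$.

Then the sequence (3.1) converges strongly to the unique point $p$ with $p=P_Zf(p)$. This point is also the only solution in $Z$ of the variational inequality

$$\langle\overrightarrow{pf(p)},\overrightarrow{qp}\rangle\ge0\qquad\text{for all }q\in Z. \tag{3.2}$$

**Proof.** *The limit point.* By Lemma 2.3, $P_Zf$ is a contraction of $X$. It therefore has a unique fixed point $p$, and $p\in Z$. For all $w,q\in X$,

$$2\langle\overrightarrow{wf(w)},\overrightarrow{qw}\rangle=d^2(f(w),q)-d^2(f(w),w)-d^2(w,q).$$

Hence $p$ solves (3.2), by (2.4). By the same identity, any solution $w\in Z$ is a point of $Z$ nearest to $f(w)$. So $w=P_Zf(w)$, and $w=p$.

*The iteration with a fixed anchor.* Put $u=f(p)$ and $h_1=x_1$, and define

$$y_n=J_{\lambda_n}h_n,\qquad h_{n+1}=\alpha_nu\oplus(1-\alpha_n)y_n,\qquad z_n=J_{\lambda_n/\sqrt{\alpha_n}}\,u.$$

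By $C3'$ and Lemma 2.3, $z_n\to P_Zu=p$. Apply (2.2) with $x=h_n$, $s=\lambda_n$ and $t=\lambda_n/\sqrt{\alpha_n}$, then the triangle inequality, then $2ab\le a^2+b^2$:

$$\begin{aligned}
d^2(u,z_n)+d^2(y_n,z_n)-d^2(u,y_n)
&\le\frac1{\sqrt{\alpha_n}}\big[d^2(h_n,z_n)-d^2(h_n,y_n)-d^2(y_n,z_n)\big]\\
&\le\frac2{\sqrt{\alpha_n}}\,d(h_n,y_n)\,d(y_n,z_n)\\
&\le\frac1{\alpha_n}d^2(h_n,y_n)+d^2(y_n,z_n).
\end{aligned}$$

The term $d^2(y_n,z_n)$ cancels, leaving

$$\alpha_nd^2(u,z_n)\le d^2(h_n,y_n)+\alpha_nd^2(u,y_n). \tag{3.3}$$

The two terms on the right are exactly the ones gained from (2.3) and from the CN-inequality. Indeed, by (2.1), (2.3) and (3.3), in this order,

$$\begin{aligned}
d^2(h_{n+1},p)
&\le\alpha_nd^2(u,p)+(1-\alpha_n)\big[d^2(y_n,p)-\alpha_nd^2(u,y_n)\big]\\
&\le\alpha_nd^2(u,p)+(1-\alpha_n)\big[d^2(h_n,p)-d^2(h_n,y_n)-\alpha_nd^2(u,y_n)\big]\\
&\le(1-\alpha_n)d^2(h_n,p)+\alpha_n\big[d^2(u,p)-(1-\alpha_n)d^2(u,z_n)\big].
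\end{aligned}$$

This is (1.4). The last bracket tends to $0$, since $z_n\to p$ and $\alpha_n\to0$. By $C2$ and Lemma 2.4, $h_n\to p$.

*The viscosity iteration.* We finish with Suzuki's comparison [20]. Since $u=f(p)$ and $J_{\lambda_n}$ is nonexpansive, Lemma 2.1(ii) gives

$$\begin{aligned}
d(x_{n+1},h_{n+1})&\le\alpha_n\kappa\,d(x_n,p)+(1-\alpha_n)d(x_n,h_n)\\
&\le\big(1-(1-\kappa)\alpha_n\big)d(x_n,h_n)+\alpha_n\kappa\,d(h_n,p).
\end{aligned}$$

Lemma 2.4, with $\beta_n=(1-\kappa)\alpha_n$ and $e_n=\frac{\kappa}{1-\kappa}d(h_n,p)$, yields $d(x_n,h_n)\to0$. Therefore $x_n\to p$. □

## 4 Applications

Let $(J_t)_{t>0}$ be any family of self-mappings of $X$ that satisfies (2.2) whenever $y=J_sx$ and $z=J_tu$. These are the *jointly $(P_2)$* families of Leuştean, Nicolae and Sipoş [12]. All members of such a family have the same fixed point set $Z$: if $J_sq=q$, then (2.2) with $x=y=u=q$ gives $2d^2(q,J_tq)\le0$. Sections 2 and 3 used nothing else about the resolvents. Hence Theorem 3.1 holds, with the same proof, for every such family with $Z\ne\emptyset$.

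Two families are shown in [12] to be well defined and jointly $(P_2)$ on every Hadamard space; see also [19, Section 2].

(a) For a proper, convex, lower semicontinuous $g:X\to(-\infty,\infty]$, let
$$J_tx=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2t}d^2(x,y)\Big].$$
Here $Z=\operatorname{Argmin}g$.

(b) For a nonexpansive $T:X\to X$, let $J_tx$ be the unique solution $z$ of
$$z=\frac1{1+t}x\oplus\frac t{1+t}Tz.$$
Here $Z$ is the fixed point set of $T$.

We obtain the following counterpart of the applications in [8].

**Corollary 4.1.** Let $(J_t)$ and $Z$ be as in (a) or (b), with $Z\neq\emptyset$. Let $f:X\to X$ be a contraction, and let $(\alpha_n)\subset(0,1)$ and $(\lambda_n)\subset(0,\infty)$ satisfy $C1$, $C2$ and $C3'$. Then (3.1) converges strongly to the unique point $p=P_Zf(p)$, which is the only solution of (3.2) in $Z$.

## References

[1] B. Ahmadi Kakavandi and M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces*, Nonlinear Anal. **73** (2010), 3450–3455.

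[2] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. **220** (2017), 803–816.

[3] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata **133** (2008), 195–218.

[4] R.E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

[5] P. Chaipunya and F. Kohsaka, *The proximal point method and its two variants for monotone vector fields in Hadamard spaces*, arXiv:2605.01354.

[6] P. Firmino and L. Leuştean, *Quantitative results on a generalized viscosity approximation method*, arXiv:2512.09968.

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[8] M.T. Heydari, A. Khadem and S. Ranjbar, *Viscosity approximation method for monotone operators in Hadamard spaces*, Int. J. Nonlinear Anal. Appl. **13** (2022), no. 2, 1023–1032.

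[9] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000), 226–240.

[10] H. Khatibzadeh and S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces*, J. Aust. Math. Soc. **103** (2017), 70–90.

[11] U. Kohlenbach and P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, arXiv:2102.03981.

[12] L. Leuştean, A. Nicolae and A. Sipoş, *An abstract proximal point algorithm*, J. Global Optim. **72** (2018), 553–577.

[13] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[14] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–158.

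[15] S. Ranjbar and H. Khatibzadeh, *Strong and $\Delta$-convergence to a zero of a monotone operator in CAT(0) spaces*, Mediterr. J. Math. **14** (2017), no. 2.

[16] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[17] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

[18] A. Sipoş, *Revisiting jointly firmly nonexpansive families of mappings*, arXiv:2006.02167.

[19] A. Sipoş, *Abstract strongly convergent variants of the proximal point algorithm*, arXiv:2108.13994.

[20] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[21] W. Takahashi, *Viscosity approximation methods for resolvents of accretive operators in Banach spaces*, J. Fixed Point Theory Appl. **1** (2007), 135–147.

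[22] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
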